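# Can the Advertisers' LLMs Write the Candidate Replies? An Exponential Price of Truthfulness

Claude

*Autonomous unpublished manuscript*

## Abstract

Auctions that aggregate LLMs by selecting among sampled replies need a generator that produces replies the advertisers value. Each advertiser already submits such a generator: her own LLM. We ask whether a strategyproof mechanism can make use of it. Suppose that rewards have range less than $R$, and require accuracy only where the optimal LLM is bounded by a constant multiple of the average of the advertisers' LLMs. Without incentive constraints, a constant number of candidate replies suffices. We prove that a strategyproof mechanism needs $e^{(1-\delta)R}$, where $\delta\to0$ as the required accuracy increases. The MOSAIC mechanism needs only $O(e^R)$ without sampling from any advertiser, so the exponent is optimal. The bound holds for arbitrary payments, for adaptive sampling, and when misreports may gain $1/\mathrm{poly}(R)$. We also determine what is possible with fewer candidates. A strategyproof mechanism that selects among subexponentially many samples from the advertisers' LLMs is, almost everywhere, a fixed lottery over rules that each listen to a single advertiser.

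## 1 Introduction

When several parties pay to influence one LLM reply, the platform must both elicit their preferences and find a reply that serves them. The MOSAIC mechanism of Soumalias, Curry and Seuken (2024) separates these tasks. It draws candidate replies from a generator that does not depend on the reported rewards. It then selects one candidate with a softmax rule and charges payments that make truthful reporting dominant.

The generator is the bottleneck of this design. The platform's reference LLM rarely mentions a given brand, so Soumalias et al. prompt it with descriptions of the advertisers, which are meant to be verifiable. Yet the advertisers' reports are themselves LLMs, built to write the replies that their owners want. MOSAIC uses them only to score candidates. We study whether *any* strategyproof mechanism can also use them to *write* candidates.

### 1.1 Problem setting

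Each advertiser reports an LLM, or equivalently a reward function. The platform may sample replies from a trusted generator and from every reported LLM, and it returns one of the samples. Its target is the LLM that maximizes the advertisers' total reward minus the KL divergence from the reference LLM.

**Example.** A user asks for a weekend itinerary. The LLM of *RailHop* spreads its probability evenly over ten itineraries by train. The LLM of *HarborInn* does the same over ten itineraries that include its hotel. Exactly one itinerary is on both lists, and the optimal LLM nearly always returns it. The trusted generator almost never writes any of them.

With honest advertisers, the platform could draw a few dozen replies from RailHop and let HarborInn choose. We show that, averaged over instances of this kind, a strategyproof mechanism with a subexponential budget finds the common itinerary with probability at most $1/10+o(1)$. A single draw does as well.

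### 1.2 Overview of Contributions

First, we prove a structure theorem (Theorem 4.1). Under a subexponential budget, the probability of a reply that only the advertisers can generate is a sum of terms that each depend on one report. If the mechanism uses no trusted generator, it is a lottery over one-advertiser rules. The growth condition is sharp, since every exponential budget allows other mechanisms (Proposition 4.2).

Second, we determine the exponent of the cost of truthfulness (Theorem 5.1). On instances where the advertisers' LLMs cover the optimum, strategyproofness raises the number of candidates from a constant to $e^{(1-\delta)R}$. This also holds for approximately strategyproof mechanisms. If the platform only scores the candidates it draws, the cost is incurred on a covered instance, so choosing the budget per query does not avoid it.

Third, we show that the cost is exponential even at very low accuracy (Theorem 5.2). Below an exponential budget, the output's guaranteed overlap with the optimum is at most four times the guarantee of a single draw.

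All three results follow from one lemma (Lemma A.2). It relates the behavior of a strategyproof mechanism at profiles that are far apart but have the same weighted total reward.

## 2 Related Work

Dütting et al. (2024) introduced auctions for aggregating LLMs, with scalar bids and LLMs that are not misreported. Soumalias et al. (2024) allowed the LLMs to be misreported. We use their model, and MOSAIC supplies our upper bounds. Their incentive analysis fixes the candidate set, and they prove no lower bound for other mechanisms.

H. Liu et al. (2026) gave a truthful auction that does decode from a report-dependent mixture of the advertisers' policies. In their model only one winner collects a reward. In ours every advertiser values the returned reply, and Theorem 4.1 forces the mixture weights to be constant. J. Liu et al. (2026) let the reports guide a search and bound the gain from misreporting by the optimization error. The preprint *Truthful in Price, Grounded in Words* (2026) studies manipulation through unverifiable descriptions. Our obstruction arises even though each generator is exactly the LLM that encodes the reported rewards.

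Gibbard (1977) showed that strategyproof ordinal voting lotteries are mixtures of rules that involve one voter or two outcomes. Roberts (1979) characterized deterministic mechanisms with money on unrestricted domains. Theorem 4.1 reaches a conclusion like Gibbard's while allowing both money and arbitrary randomization. Query lower bounds for truthful-in-expectation mechanisms are known for submodular valuations (Dobzinski, 2011; Dughmi and Vondrák, 2011) and for black-box reductions (*Query Lower Bounds*, 2026). Those bounds limit what the mechanism can learn. Our budget bounds allow it to read the reports in full and limit only where its output comes from.

We use the standard fact that implementable allocation rules are gradients (Rochet, 1987). Jehiel and Moldovanu (2001) used the resulting integrability conditions to prove impossibility for interdependent values. Here these conditions yield the ultrahyperbolic equations of John (1938). The principle that decay in a cone restricts the spectrum of a solution of a differential equation is classical (Hörmander, 1973). Our analytic tool is a quantitative version of it on a bounded domain.

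## 3 Framing Candidate Generation as a Mechanism Design Problem

### 3.1 Formal Model

We fix the user's query. There is a finite set $Y$ of replies, a reference LLM $\pi_{\rm ref}$ with full support, and $n\ge2$ advertisers. Advertiser $i$ has a reward function $r_i\in\mathbb R^Y$. Her LLM and the optimal LLM are
$$\pi_i(y)\propto\pi_{\rm ref}(y)\,e^{r_i(y)},\qquad \pi^*_r(y)\propto\pi_{\rm ref}(y)\,e^{\sum_i r_i(y)}.$$
This is the correspondence of Rafailov et al. (2023), with all regularization weights equal to one as in the main experiments of Soumalias et al. We identify reward functions that differ by a constant, so reporting $r_i$ is the same as reporting $\pi_i$.

The *range* of $r_i$ is $\|r_i\|=\max r_i-\min r_i$. For $R\in(0,\infty]$, let $D_R$ be the set of profiles in which every range is less than $R$. A mechanism on $D_R$ consists of a Borel allocation rule $x:D_R\to\Delta(Y)$ and expected payments $p_i:D_R\to\mathbb R$.

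**Definition 3.1 (Strategyproof).** A mechanism is *$\eta$-strategyproof* if, for all $i$ and all $r,(r_i',r_{-i})\in D_R$,
$$x(r)\cdot r_i-p_i(r)\ \ge\ x(r_i',r_{-i})\cdot r_i-p_i(r_i',r_{-i})-\eta .$$
It is *strategyproof* if this holds with $\eta=0$.

A *trusted generator* $\pi_{\rm gen}$ is any distribution on $Y$ that does not depend on the reports.

**Definition 3.2 (Candidate mechanism).** A *candidate mechanism* makes fresh draws from any of $\pi_{\rm gen},\pi_1,\dots,\pi_n$ and returns one of the drawn replies. It may choose the generators, the stopping time and the output adaptively, with full knowledge of the reports. Its *budget* $M(R)$ is the supremum over $D_R$ of the expected number of draws. It is *black-box* if these choices depend on the reports only through the candidates drawn so far and their probabilities under $\pi_1,\dots,\pi_n$.

A union bound over the draws gives, for $E\subseteq Y$ and $r\in D_R$,
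$$x_E(r)\ \le\ \Pr[\text{some draw lies in }E]\ \le\ M(R)\,\max\{\pi_{\rm gen}(E),\pi_1(E),\dots,\pi_n(E)\}. \tag{1}$$
Here $x_E(r)$ is the probability of returning a reply in $E$. The bound also holds with $M(R)$ replaced by the expected number of draws at $r$.

A mechanism cannot return a reply that no generator writes. We therefore require accuracy only where the advertisers' LLMs are good generators.

**Definition 3.3 (Accuracy).** A profile is *$A$-covered* if $\pi_r^*(y)\le A\max_i\pi_i(y)$ for all $y$. A mechanism is *$\varepsilon$-accurate* if $d_{\rm TV}(x(r),\pi_r^*)\le\varepsilon$ at every $(1/\varepsilon)$-covered profile in its domain.

### 3.2 Two baselines

**Proposition 3.1.** *On $D_R$, MOSAIC's allocation rule is $\varepsilon$-accurate in each of the following cases.*

1. *It draws $\lceil n/\varepsilon^2\rceil$ candidates from $\frac1n\sum_i\pi_i$.*
2. *It draws $\lceil e^R/\varepsilon^2\rceil$ candidates from $\pi_{\rm ref}$.*

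*Proof.* The rule draws $M$ candidates from a generator $\nu$ and selects one with probability proportional to $w=\pi_r^*/\nu$. Suppose $w\le A$. Since $\mathbb E_\nu w=1$, Jensen's inequality gives
$$x_y=M\nu(y)\,\mathbb E\frac{w(y)}{w(y)+w(y_2)+\dots+w(y_M)}\ \ge\ \frac{M}{A+M-1}\,\pi_r^*(y).$$
Hence $d_{\rm TV}\le A/M$. At a $(1/\varepsilon)$-covered profile we may take $A=n/\varepsilon$ in case 1. In case 2 we may take $A=e^R/\varepsilon$, because $\pi_i\le e^R\pi_{\rm ref}$. ∎

Both rules are black-box. The second is strategyproof with MOSAIC's payments (Soumalias et al., Theorem 5.1). That guarantee does not extend to the first, where a report also changes the candidates.

## 4 The Structure of Strategyproof Candidate Mechanisms

One strategyproof way to sample from the advertisers is to choose one of them by a fixed lottery and ignore the other reports. In this section we show that, below exponential budgets, this is essentially the only way. The proof is in Appendix A.

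**Theorem 4.1.** *Let $|Y|\ge4$. Consider a strategyproof candidate mechanism on $D_\infty$ with*
$$\liminf_{R\to\infty}\frac{\log M(R)}{R}=0 .$$

1. *For every reply $y$ with $\pi_{\rm gen}(y)=0$, there are functions $f_{i,y}\ge0$ such that*
$$x_y(r)=\sum_{i=1}^n f_{i,y}(r_i)\quad\text{for almost every }r.$$
*If $M(R)\le M$ for all $R$, then $f_{i,y}(r_i)\le M\pi_i(y)$ almost everywhere.*
2. *If the mechanism never calls $\pi_{\rm gen}$, there are fixed probabilities $w_1,\dots,w_n$ and strategyproof one-advertiser allocation rules $x^1,\dots,x^n$ such that*
$$x(r)=\sum_{i=1}^n w_i\,x^i(r_i)\quad\text{for almost every }r.$$

Part 1 concerns a single reply and assumes nothing about the others. It applies, for example, to a branded reply that nucleus sampling removes from the trusted generator's support. Under a bounded budget, an advertiser's influence on such a reply is limited by her own chance of generating it. She cannot pay to promote or veto a reply that only another advertiser writes.

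The growth condition cannot be weakened, as a weighted exponential mechanism shows (cf. Huang and Kannan, 2012).

**Proposition 4.2.** *For every $\gamma>0$, there is a strategyproof candidate mechanism on $D_\infty$ that samples only from $\pi_1$, has $M(R)\le e^{\gamma R}$, and is not additive at any reply.*

*Proof.* Draw from $\pi_1$ until a reply is accepted, accepting $y$ with probability $e^{\gamma(r_2(y)-\max r_2)}$. This takes at most $e^{\gamma R}$ draws in expectation. The output distribution is $\pi_{\rm ref}\,e^{r_1+\gamma r_2}/Z$, where $Z$ is the normalizing constant. It is the gradient of the convex function $\log Z$ in $r_1$, and of $\gamma^{-1}\log Z$ in $r_2$. Rochet payments therefore make it strategyproof.

At $r_1=u\mathbf 1_y$ and $r_2=v\mathbf 1_y$, the probability of $y$ is a logistic function of $u+\gamma v$. Its mixed derivative does not vanish identically. Since the rule is smooth, it is not additive even almost everywhere. ∎

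## 5 The Number of Candidate Replies

We now bound the rewards and allow an arbitrary trusted generator, including $\pi_{\rm ref}$ or a context-aware LLM. We call $\pi_{\rm ref}$ *$R$-diffuse* if every reply has probability at most $e^{-R}$. The results hold for every such reference LLM. The proofs are in Appendix B.

### 5.1 The optimal exponent

**Theorem 5.1.** *For every $\delta\in(0,1)$ there are $\varepsilon>0$ and $R_0$ with the following property. Let $R\ge R_0$, let $\pi_{\rm ref}$ be $R$-diffuse, and let $\pi_{\rm gen}$ be arbitrary. Every $\varepsilon$-accurate, $R^{-10}$-strategyproof candidate mechanism on $D_R$ has*
$$M(R)\ \ge\ e^{(1-\delta)R}.$$
*If the mechanism is black-box, it makes this many draws in expectation at some $2$-covered profile.*

For $\pi_{\rm gen}=\pi_{\rm ref}$, Theorem 5.1 and Proposition 3.1 give the following budgets for $\varepsilon$-accuracy.

| Incentive requirement | Generators | Candidates |
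|---|---|---|
| None | Advertisers' LLMs | at most $\lceil n/\varepsilon^2\rceil$ |
| Strategyproof | Reference LLM | at most $\lceil e^R/\varepsilon^2\rceil$ |
| $R^{-10}$-strategyproof | Both | at least $e^{(1-\delta)R}$ |

The proof starts at a profile where advertiser 1 generates a rare set of replies and advertiser 2 has mild preferences. Accuracy forces the mechanism to respond there to the sum $r_1+r_2$. We then shift reward between the two advertisers while keeping this sum fixed. At the end, each prefers some other reply, and neither generates the rare set. Lemma A.2 shows that the mechanism must still return that set with probability $\Omega(R^{-4})$ somewhere near the final profile. By (1), this takes exponentially many draws.

### 5.2 Low accuracy is also expensive

**Theorem 5.2.** *For every integer $q\ge3$ there are $c>0$ and $R_0$ with the following property. Let $R\ge R_0$, let $\pi_{\rm ref}$ be $R$-diffuse, and let $\pi_{\rm gen}$ be arbitrary. For every strategyproof candidate mechanism on $D_R$ with $M(R)\le e^{cR}$, some profile $r\in D_R$ satisfies*
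$$\pi_r^*\le 2q\,\pi_1\qquad\text{and}\qquad d_{\rm TV}(x(r),\pi_r^*)\ \ge\ 1-\frac2q .$$

By comparison, a single draw from $\pi_1$ has distance at most $1-\frac1{2q}$ whenever $\pi_r^*\le2q\,\pi_1$.

## 6 Conclusion

MOSAIC keeps the reported rewards out of candidate generation. Our results show that, among strategyproof candidate mechanisms, this costs nothing in the worst-case exponent at high accuracy. Without incentive constraints, the same choice would cost an exponential factor.

The results are asymptotic and use all reward functions of a given range. They do not cover restricted families of rewards, or decoders that combine several reported LLMs within one reply. The best dependence on the incentive error is also open, as we have not optimized the power in $R^{-10}$.

## A Details from Section 4

Consider a mechanism with outcomes $0,1,\dots,d$. We normalize $r_i(0)=0$ and write a profile as a matrix $T\in\mathbb R^{n\times d}$ with rows $T_i$ and entries $T_{iz}=r_i(z)$. Let $N=nd$ and $B=D_1$. The set $B\subset(-1,1)^N$ is open and convex, it is a product over the rows, and $D_R=RB$. Let $f(T)$ be the probability of outcome $0$, extended by zero outside $RB$.

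A *minor form* $h$ is a real linear combination of the $2\times2$ minors of a matrix $\Xi\in\mathbb R^{n\times d}$. We write $h(\partial)$ for the corresponding differential operator. For a complex-valued $\chi\in C_c^\infty(\mathbb R^N)$, let
$$\psi_\chi(S)=\int e^{\mathrm i S\cdot\Xi}\,\chi(\Xi)\,d\Xi .$$
The *spectrum* of a bounded function $F$ is the support of the distribution $\chi\mapsto\int F\psi_\chi$. Constants below never depend on $R$, $\eta$ or the mechanism.

### A.1 Strategyproofness implies John's equations

**Lemma A.1.** *For every $\eta$-strategyproof mechanism on $RB$, minor form $h$ and $\varphi\in C_c^\infty(RB)$,*
$$\Big|\int f\,h(\partial)\varphi\Big|\le C_h\,R^{N-1/2}\sqrt\eta\,\|\varphi\|_{C^2}.$$

*Proof.* Fix $i$ and $T_{-i}$. Let $x(t)\in[0,1]^d$ list the probabilities of outcomes $1,\dots,d$ when $T_i=t$. Define
$$U(t)=\sup_{t'}\,[x(t')\cdot t-p_i(t')]\qquad(t\in\mathbb R^d),$$
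where $t'$ ranges over admissible reports. This function is finite and convex, and its right partial derivatives $\partial_z^+U$ lie in $[0,1]$.

For admissible $t$ we have $x(t)\cdot t-p_i(t)\ge U(t)-\eta$. Hence $U(u)\ge U(t)+x(t)\cdot(u-t)-\eta$ for all $u\in\mathbb R^d$. Taking $u=t\pm\theta e_z$ gives
$$|x_z(t)-\partial_z^+U(t)|\le\partial_z^+U(t+\theta e_z)-\partial_z^+U(t-\theta e_z)+\eta/\theta .$$
Integrate over the admissible part of a line in direction $e_z$, which has length at most $2R$. The result is at most $2\theta+2R\eta/\theta$. The infimum of this over $\theta>0$ is $4\sqrt{R\eta}$.

The mixed distributional derivatives of $U$ commute. Integrating over the remaining $N-1$ coordinates therefore gives
$$\Big|\int (x_z\,\partial_{iw}\varphi-x_w\,\partial_{iz}\varphi)\Big|\le C R^{N-1/2}\sqrt\eta\,\|\varphi\|_{C^1}.$$
Apply this to first derivatives of $\varphi$, for advertisers $j$, $i$ and $j$ in turn. For $z,w,v\in\{1,\dots,d\}$ we obtain
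$$\partial_{iz}\partial_{jw}x_v\approx\partial_{iz}\partial_{jv}x_w\approx\partial_{iw}\partial_{jv}x_z\approx\partial_{iw}\partial_{jz}x_v ,$$
where each step, tested against $\varphi$, has error at most $CR^{N-1/2}\sqrt\eta\,\|\varphi\|_{C^2}$. Since $f=1-\sum_v x_v$ on $RB$, the bound holds for each minor, and hence for $h$. ∎

### A.2 The transport lemma

**Lemma A.2.** *Fix $P\in B$, a minor form $h$, a function $\chi\in C_c^\infty(\mathbb R^N)$ and an open set $V\subseteq B$ that contains $P+\nabla h(\operatorname{supp}\chi)$. For every $R\ge1$ and every $\eta$-strategyproof mechanism on $RB$,*
$$\Big|\int f(RP+S)\,\psi_\chi(S)\,dS\Big|\le C\Big(R^N\sup_{RV}f+R^{N+1/2}\sqrt\eta+R^{-1}\Big).$$

*Proof.* For $s\in[0,R]$, define the wave packet
$$\Psi_s(T)=\int e^{\mathrm i\,((T-RP)\cdot\Xi-s\,h(\Xi))}\,\chi(\Xi)\,d\Xi .$$
Then $\Psi_0(T)=\psi_\chi(T-RP)$, $\ \partial_s\Psi_s=\mathrm i\,h(\partial)\Psi_s$, and $\|\Psi_s\|_{C^2}\le C$.

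Fix $\rho>0$, and suppose that $T\in RB$ has distance at least $\rho R$ from $RP+s\nabla h(\operatorname{supp}\chi)$. On $\operatorname{supp}\chi$, the phase divided by $R$ has gradient of norm at least $\rho$ and uniformly bounded derivatives of each order. Repeated integration by parts (Hörmander, 1983, Theorem 7.7.1) gives
$$|\Psi_s(T)|+|\nabla\Psi_s(T)|\le C_\rho R^{-N-2}. \tag{2}$$

By convexity, the compact set $Q=\{P+\theta\nabla h(\Xi):\theta\in[0,1],\ \Xi\in\operatorname{supp}\chi\}$ lies in $B$. Choose $\kappa\in C_c^\infty(B)$ equal to $1$ near $Q$. Put $\kappa_R(T)=\kappa(T/R)$ and $I(s)=\int f\kappa_R\Psi_s$. Then
$$I'(s)=\mathrm i\int f\,h(\partial)(\kappa_R\Psi_s)+\mathrm i\int f\,\big(\kappa_R\,h(\partial)\Psi_s-h(\partial)(\kappa_R\Psi_s)\big).$$
The first integral is $O(R^{N-1/2}\sqrt\eta)$ by Lemma A.1. After expansion, every term of the second contains a derivative of $\kappa_R$, so it is supported where (2) applies. That integral is therefore $O(R^{-2})$. Integrating over $s$,
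$$|I(R)-I(0)|\le C\big(R^{N+1/2}\sqrt\eta+R^{-1}\big).$$

Since $\kappa=1$ near $P$, (2) shows that $I(0)$ differs from the integral in the statement by $O(R^{-1})$. At $s=R$, (2) applies throughout $RB\setminus RV$. Hence $|I(R)|\le CR^N\sup_{RV}f+O(R^{-1})$. ∎

### A.3 Additivity

We state the next lemma for sequences of mechanisms, so that it also applies to Theorem 5.2. Fix $P\in B$ and a set $W$ of at least three columns. For $\rho>0$, let
$$V_\rho=\{P+S\in B:\ \text{every row of }S\text{ has an entry greater than }\rho\text{ in a column of }W\}.$$

**Lemma A.3.** *Let $R_k\to\infty$, and let $f_k$ be the probability of outcome $0$ under a strategyproof mechanism on $R_kB$. Suppose that $R_k^N\sup_{R_kV_\rho}f_k\to0$ whenever $V_\rho$ is nonempty. Then every weak-$*$ limit $F$ of $f_k(R_kP+\cdot)$ in $L^\infty$ satisfies $F(S)=\sum_iF_i(S_i)$ almost everywhere, for some bounded measurable $F_i\ge0$.*

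*Proof.* **Step 1: every matrix in the spectrum has rank at most one.** Let $h$ be a minor. Lemma A.1 gives $\int F\,h(\partial)\varphi=0$ for all $\varphi\in C_c^\infty$, and by density for all Schwartz functions. Since $h(\partial)\psi_\chi=-\psi_{h\chi}$, the spectrum lies in $\{h=0\}$.

**Step 2: no matrix in the spectrum has two nonzero rows.** Let $\Xi_0=\sigma\lambda\xi^\top$, where $\sigma>0$, the vectors $\lambda$ and $\xi$ have unit length, and $\lambda$ has at least two nonzero entries.

The space $\lambda^\perp$ lies in no coordinate hyperplane, so it contains a vector $\mu$ with no zero entry. Since $|W|\ge3$, there is a nonzero vector $c$, supported on $W$, with $c\cdot\xi=0$ and $\sum_zc_z=0$. It has entries of both signs. Consequently every row of $\mu c^\top$ has a positive entry in $W$.

By the Cauchy–Binet formula,
$$h(\Xi)=(\lambda^\top\Xi\xi)(\mu^\top\Xi c)-(\lambda^\top\Xi c)(\mu^\top\Xi\xi)$$
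is a minor form. Since $\mu^\top\Xi_0=0$ and $\Xi_0c=0$, we have $\nabla h(\Xi_0)=\sigma\mu c^\top$. After scaling $c$ down, $P+\nabla h(\Xi_0)$ lies in some $V_\rho$. Lemma A.2 then applies to every $\chi$ supported close enough to $\Xi_0$. Letting $k\to\infty$ gives $\int F\psi_\chi=0$, so $\Xi_0$ is not in the spectrum.

**Step 3: mixed differences vanish.** Take a Schwartz function $\omega$ on $\mathbb R^d$ whose Fourier transform equals $1$ near the origin. Put $\omega_t=t^d\omega(t\,\cdot)$, and define the finite measures
$$\nu_{a,t}=(\delta_a-\delta_0)*(\delta_0-\omega_t).$$
The Fourier transform of $\nu_{a,t}$ is smooth and vanishes near the origin. Moreover,
$$\|\nu_{a,t}-(\delta_a-\delta_0)\|=\|\omega(\cdot-ta)-\omega\|_1\to0\qquad(t\to0).$$

For $i\ne j$, convolve $F$ with $\nu_{a,t}$ in row $i$ and with $\nu_{a',t}$ in row $j$. The resulting Fourier multiplier vanishes near $\{\Xi_i=0\}\cup\{\Xi_j=0\}$, which contains the spectrum. The convolution is therefore zero. Letting $t\to0$, the mixed difference of $F$ with step $a$ in row $i$ and step $a'$ in row $j$ vanishes almost everywhere.

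Changing one row at a time and using Fubini's theorem, we get, for almost every $(S,S')$,
$$F(S)=F(S')+\sum_i\big[F(S_i,S'_{-i})-F(S')\big].$$
Fixing a suitable $S'$ gives $F=\sum_iF_i$. Finally, $\sum_i\operatorname{ess\,inf}F_i=\operatorname{ess\,inf}F\ge0$, so shifting constants among the $F_i$ makes them all nonnegative. ∎

### A.4 Proof of Theorem 4.1

*Part 1.* Let outcome $0$ be $y$, let $P=0$, and let $W$ contain all $|Y|-1\ge3$ columns. Choose $R_k\to\infty$ with $\log M(R_k)=o(R_k)$.

On $RV_\rho$, each advertiser values some reply more than $y$ by at least $\rho R$. Thus $\pi_i(y)\le e^{-\rho R}/\min_z\pi_{\rm ref}(z)$ for all $i$. By (1), the restrictions of $x_y$ to $R_kB$ satisfy the hypothesis of Lemma A.3. Their limit is $x_y$, which is therefore additive.

If the budget is at most $M$, then $f_{i,y}(r_i)\le x_y(r)\le M\max_j\pi_j(y)$ almost everywhere. For each $r_i$, the reports $r_{-i}$ with $\pi_j(y)\le\pi_i(y)$ for all $j$ form a set of positive measure. Hence $f_{i,y}(r_i)\le M\pi_i(y)$ almost everywhere.

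*Part 2.* The term $\pi_{\rm gen}$ can be dropped from (1), so the argument applies to every $y$. Since $\sum_i\sum_yf_{i,y}(r_i)=1$ almost everywhere, each $\sum_yf_{i,y}$ equals a constant $w_i$ almost everywhere, and $\sum_iw_i=1$.

For $w_i>0$, fix a typical $r_{-i}$ and set
$$x^i(r_i)=\frac1{w_i}\Big(x(r_i,r_{-i})-\sum_{j\ne i}f_{j,\cdot}(r_j)\Big).$$
Almost everywhere, this equals $f_{i,\cdot}(r_i)/w_i$ and lies in $\Delta(Y)$. By strategyproofness, it is everywhere a subgradient of a convex function. Every subgradient lies in the closed convex hull of the gradients on any set of full measure, so $x^i$ lies in $\Delta(Y)$ everywhere. The payment $p_i(\cdot,r_{-i})/w_i$ makes $x^i$ strategyproof. ∎

## B Details from Section 5

In both proofs, advertisers $3,\dots,n$ report zero, so their LLMs equal $\pi_{\rm ref}$. We partition $Y$ into blocks and consider rewards that are constant on each block. The result is a two-advertiser mechanism whose outcomes are the blocks, with the same incentive guarantee. All $o(1)$ terms are uniform over $\pi_{\rm ref}$, $\pi_{\rm gen}$ and the mechanism.

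**Lemma B.1.** *Fix $b\in(0,1)$ and an integer $K$, and let $m=e^{-bR}$. If $R$ is large and $\pi_{\rm ref}$ is $R$-diffuse, there are $K$ disjoint sets of replies, each of reference mass $(1+o(1))m$, whose union has $\pi_{\rm gen}$-mass at most $2Km$.*

*Proof.* Greedily form disjoint sets with reference mass in $[m,m+e^{-R}]$. For large $R$ this yields at least $(1-m)/(m+e^{-R})\ge1/(2m)$ sets. Take the $K$ sets of least $\pi_{\rm gen}$-mass. ∎

### B.1 Proof of Theorem 5.1

**The instance.** Let $b=1-\delta/2$ and $m=e^{-bR}$. Take two sets $Y_0,Y_0'$ from Lemma B.1. Partition $Y\setminus Y_0$ into sets $Z_1,Z_2$ of reference mass $\frac12+o(1)$, with $Y_0'\subseteq Z_2$. Outcomes $0,1,2$ are $Y_0,Z_1,Z_2$, so $N=4$. Let
$$P=\begin{pmatrix}-b&-b\\0&0\end{pmatrix},\quad P'=\begin{pmatrix}0&-b\\-b&0\end{pmatrix},\quad \Xi_0=\begin{pmatrix}0&1\\0&1\end{pmatrix},\quad h(\Xi)=b\det\Xi .$$
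Then $P\in B$ and $P+\nabla h(\Xi_0)=P'$. Let $V=\{T:|T-P'|_\infty<\delta/8\}$. Every row of a matrix in $V$ has range less than $1-\delta/4$, so $V\subseteq B$.

**The test function.** At the profile $RP+S$, the optimal probability of $Y_0$ converges, uniformly for bounded $S$, to
$$g(S)=G(S_1+S_2),\qquad G(u)=\frac1{1+\frac12e^{u_1}+\frac12e^{u_2}}.$$
Substituting $v_k=e^{u_k}/2$ and evaluating the Dirichlet integral gives
$$\int e^{\mathrm i\xi\cdot u}\,\partial_1\partial_2G(u)\,du=2^{\mathrm i(\xi_1+\xi_2)}\,\Gamma(1+\mathrm i\xi_1)\,\Gamma(1+\mathrm i\xi_2)\,\Gamma(1-\mathrm i\xi_1-\mathrm i\xi_2).$$
This never vanishes, so the spectrum of $G$ is $\mathbb R^2$. The spectrum of $g$ is therefore $\{\Xi:\Xi_1=\Xi_2\}$, which contains $\Xi_0$.

We can thus choose $\chi$ such that $P+\nabla h(\operatorname{supp}\chi)\subset V$ and $\int g\psi_\chi=1$. Choose $A$ with $\int_{|S|_\infty>A}|\psi_\chi|\le\frac14$, and set
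$$\varepsilon=\min\Big\{e^{-2A},\ \frac1{4\|\psi_\chi\|_1}\Big\}.$$
These choices depend only on $\delta$.

**Accuracy near $RP$.** Let $r=RP+S$ with $|S|_\infty\le A$. For large $R$ this profile lies in $D_R$. It has $\|r_2\|\le2A$, so $\pi_r^*\le e^{2A}\pi_1$ and the profile is $(1/\varepsilon)$-covered. Hence $|f(RP+S)-g(S)|\le\varepsilon+o(1)$. For all other $S$ the difference is at most $1$. It follows that
$$\Big|\int f(RP+S)\,\psi_\chi(S)\,dS\Big|\ge\frac12-o(1).$$

**Transport to $RP'$.** Apply Lemma A.2 with $\eta=R^{-10}$. Its last two terms tend to zero. So there are a constant $c_0>0$ and a profile $r\in RV$ with
$$x_{Y_0}(r)\ge c_0R^{-4}. \tag{3}$$

Let $E=Y_0\cup Y_0'$. At this profile $r_i(Z_i)>-\delta R/8$ for $i=1,2$, and so
$$\pi_i(Y_0)\le\frac{\pi_i(Y_0)}{\pi_i(Z_i)}\le3m\,e^{\delta R/8},\qquad \pi_i(Y_0')\le\frac{\pi_{\rm ref}(Y_0')}{\pi_{\rm ref}(Z_2)}\le3m .$$
Also $\pi_{\rm gen}(E)\le4m$ and $\pi_{\rm ref}(E)\le3m$. Every generator therefore gives $E$ probability at most $6e^{-(1-5\delta/8)R}$. By (1) and (3), for large $R$ the expected number of draws at $r$ is at least
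$$\frac{c_0}6\,R^{-4}\,e^{(1-5\delta/8)R}\ \ge\ e^{(1-\delta)R}. \tag{4}$$

**Black-box mechanisms.** We construct a covered profile $r^\circ$ that is indistinguishable from $r$ until a draw lands in $E$. At $r$, let $w_0,w_1,w_2$ be the values of $\pi_2/\pi_{\rm ref}$ on $Y_0,Z_1,Z_2$. The smallest is $w_1$. Define $\pi_2^\circ$ by lowering this ratio to $w_1$ on $Y_0$ and moving the freed mass to $Y_0'$, in proportion to $\pi_{\rm ref}$. Keep the other reports.

The new ratio lies between $w_1$ and $w_2+2w_0$. The range of the new reward is thus at most $(1-\delta/4)R+\log3$, so $r^\circ\in D_R$.

Every reply outside $E$ has the same probability at $r$ and $r^\circ$ under every generator. The two runs of a black-box mechanism can therefore be coupled until the first draw in $E$. By (3), such a draw occurs at $r^\circ$ with probability at least $c_0R^{-4}$. The generators' probabilities of $E$ are also unchanged, so (4) holds at $r^\circ$.

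Finally, $\pi^*_{r^\circ}$ is proportional to $\pi_1$ on $Y_0\cup Z_1$, where advertiser 2's new reward is constant. It is proportional to $\pi_2^\circ$ on $Z_2$, where advertiser 1's reward is constant. Both $\pi_1(Z_1)$ and $\pi_2^\circ(Z_2)$ tend to $1$. Hence $\pi^*_{r^\circ}\le2\max\{\pi_1,\pi_2^\circ\}$ for large $R$, and $r^\circ$ is $2$-covered. ∎

### B.2 Proof of Theorem 5.2

Suppose the theorem fails for some $q$. Then there are instances with $R_k\to\infty$ and strategyproof mechanisms with budgets $e^{o(R_k)}$ whose error is less than $1-2/q$ whenever $\pi_r^*\le2q\,\pi_1$.

**Additive limits.** Apply Lemma B.1 with $b=\frac12$ and $K=2q-1$ to obtain blocks $Y_1,\dots,Y_K$. Let $Z$ contain the remaining replies. Let $P$ be the profile in which both advertisers have reward $0$ on every $Y_j$ and $-\frac34$ on $Z$.

Fix $j$. Let outcome $0$ be $Y_j$, and let $W$ consist of the other $K-1$ blocks $Y_l$. On $RV_\rho$ we have $\pi_i(Y_j)\le2e^{-\rho R}$ for $i=1,2$. Every other generator gives $Y_j$ probability at most $2Ke^{-R/2}$. By (1), Lemma A.3 applies.

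Changing $j$ changes the coordinates by an invertible linear map within each row, which preserves additivity and weak-$*$ convergence. Along a common subsequence, we therefore have for every $j$
$$x_{Y_j}(R_kP+S)\ \overset{*}{\rightharpoonup}\ F_{1,j}(S_1)+F_{2,j}(S_2),$$
where $F_{i,j}\ge0$ and $\sum_{i,j}F_{i,j}(S_i)\le1$ almost everywhere.

**A hidden common favorite.** Choose uniformly a pair of $q$-element sets $A_1,A_2\subseteq\{1,\dots,K\}$ with exactly one common element $j^*$. Let
$$S_i=H\mathbf 1_{A_i}+\zeta_i,$$
where the $\zeta_i$ have independent uniform entries in $[0,\frac1{10}]$ on all $K+1$ blocks. Given $j^*$, the profile $S$ has a density that does not depend on $k$. Given $A_i$ and $\zeta_i$, the index $j^*$ is uniform on $A_i$. Hence
$$\lim_k\mathbb E\,x_{Y_{j^*}}(R_kP+S)=\sum_{i=1}^2\mathbb E\,F_{i,j^*}(S_i)\le\frac1q\,\mathbb E\sum_{i,j}F_{i,j}(S_i)\le\frac1q . \tag{5}$$

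For large $k$, the profile $r=R_kP+S$ lies in $D_{R_k}$. At this profile, the mass of $Z$ under both $\pi_1$ and $\pi^*_r$ tends to zero. Uniformly in $S$,
$$\pi_r^*(Y_{j^*})\ge\frac1{1+2q\,e^{1/5-H}}-o(1),\qquad \max_y\frac{\pi_r^*(y)}{\pi_1(y)}\le\frac{e^{1/10}}{\pi_1(Y_{j^*})}\le e^{1/5}q\,(1+e^{-H})+o(1).$$
Fix $H$ large enough that, for large $k$, these bounds give $\pi_r^*(Y_{j^*})\ge1-\frac1{2q}$ and $\pi_r^*\le2q\,\pi_1$. The assumed accuracy then yields
$$x_{Y_{j^*}}(r)\ \ge\ 1-\frac1{2q}-\Big(1-\frac2q\Big)=\frac3{2q},$$
which contradicts (5). ∎
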